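# On Removing Degeneracy from Semialgebraic LP-Type Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an LP-type problem of finite dimension, without the value $-\infty$, that is defined on all finite subsets of a semialgebraic set and has a semialgebraic violation relation. We prove that it has a nondegenerate refinement whose primitive operations take constant time, and whose dimension is bounded in terms of the original dimension and description complexity. This is a general method for removing degeneracy from geometric LP-type problems, a question raised by Matoušek in 1995. The proof also gives a converse to the topological approach to Helly's theorem: if a semialgebraic family has finite Helly number, then the nerves of all its finite subfamilies are $D$-collapsible for one constant $D$. For abstract problems without $-\infty$, with $n$ constraints, fixed dimension $d$, and bounded VC-dimension, we obtain nondegenerate refinements of dimension $O((\log\log n)^{d-1})$.

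## 1. Introduction

**Degenerate Optima.** This paper concerns the following question.

> In a geometric optimization problem, every optimum is determined by at most $d$ constraints. Can ties be broken so that every optimum has exactly one minimal determining set, still of bounded size?

Matoušek [11] needed this property for optimization with few violated constraints. For smallest enclosing circles it is obtained by perturbing the input. For linear programming his construction already takes several stages, since a perturbation can destroy feasibility, and since general position does not separate the many witnesses of infeasibility. He noted that no universal method was known, asked how much the size of the determining sets must grow, and asked for a more direct scheme for geometric problems.

**Semialgebraic LP-Type Problems.** We use the LP-type framework of Sharir and Welzl [18], recalled in Section 2.1. Throughout, locality is required for *all* values, so there is no exceptional value $-\infty$. Example 2.6 shows that this restriction is necessary.

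A geometric problem comes with a set $A\subseteq\mathbb R^q$ of possible constraints, and its instances are the finite subsets of $A$. Let $(A,w)$ be an LP-type problem of dimension at most $d$, defined on all these subsets. We call it *semialgebraic* if $A$ and the sets

$$\{(b_1,\dots,b_j,a)\in A^{j+1}: a\text{ violates }\{b_1,\dots,b_j\}\},\qquad 0\le j\le d,$$

are semialgebraic. A set has *complexity* at most $s$ if it is described by the signs of at most $s$ polynomials of degree at most $s$ in at most $s$ variables. The problem has complexity at most $s$ if all the sets above do.

Examples in fixed dimension include linear programming in the form used in [11], feasible or not, and the smallest ball enclosing given points or balls. Another is lexicographic minimization in a box, subject to constraints from a semialgebraic family of closed convex sets. The definition itself assumes neither convexity nor continuity.

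**Theorem 1.1.** *For all $d$ and $s$ there is a number $D$ with the following property. Every semialgebraic LP-type problem without $-\infty$, of dimension at most $d$ and complexity at most $s$, has a nondegenerate semialgebraic refinement of dimension at most $D$. Violation tests and basis changes for the refinement take a constant number of arithmetic operations and comparisons of real numbers.*

One refinement serves all instances, whatever their size. We cannot take $D=d$ in general, by [11, Example 2.2]. Our $D$ is large, and we do not attempt to estimate it.

**Helly-Type Theorems.** A family of sets has *Helly number* at most $h$ if every finite subfamily with empty intersection contains at most $h$ sets with empty intersection. Its *nerve* is the simplicial complex of finite subfamilies with a common point.

An *elementary $D$-collapse* takes a face with at most $D$ vertices that lies in a unique maximal face, and deletes all faces containing it. A finite complex is *$D$-collapsible* if such steps can delete all its faces. Wegner [19] proved that nerves of convex sets in $\mathbb R^D$ are $D$-collapsible. He also proved that $D$-collapsible complexes are *$D$-Leray*: their induced subcomplexes have no reduced homology in dimensions $D$ and higher. This in turn gives Helly number at most $D+1$. For semialgebraic families we reverse these implications, up to the value of the constant.

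**Theorem 1.2.** *For all $h$ and $s$ there is a number $D$ with the following property. Let $A\subseteq\mathbb R^q$ and $R\subseteq\mathbb R^p\times\mathbb R^q$ be semialgebraic of complexity at most $s$, and let $X\subseteq\mathbb R^p$ be arbitrary. Suppose that the entire family*

$$\{x\in X:(x,a)\in R\},\qquad a\in A,$$

*has Helly number at most $h$. Then the nerve of every finite subfamily is $D$-collapsible, and hence $D$-Leray.*

For such families, therefore, a finite Helly number, bounded Leray numbers, and bounded collapsibility are equivalent. Each Helly-type theorem of this kind brings with it the theorems known for collapsible complexes, with $D$ in the role of the dimension. These include the matroidal colorful Helly theorem [10] and the colorful fractional Helly theorem of [4].

**Paper Overview and Further Results.** Section 2 reduces the removal of degeneracy to a question about nerves. Section 3 proves Theorems 1.1 and 1.2.

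The method is to add auxiliary constraints to a feasible input, moving along a path in $A$, until feasibility is about to be lost. The remaining solutions then lie in a set of smaller dimension. Moreover, certifying that we stopped at the right place is a problem with a smaller Helly number. These two facts give a double induction.

Section 4 gives a discrete version of the argument. It needs only a bound on the VC-dimension, the kind of assumption used for derandomization by Chazelle and Matoušek [5].

**Theorem 1.3.** *Let $d\ge1$ and $v$ be fixed. Consider an LP-type problem without $-\infty$, with $n$ constraints and dimension at most $d$, whose sets of violating constraints form a system of VC-dimension at most $v$. It has a nondegenerate refinement of dimension $O((\log\log n)^{d-1})$.*

The closest earlier results are lower bounds. Matoušek and Škovroň [14] showed that removing degeneracy can multiply the dimension by a constant greater than 1. Matoušek [13] raised the factor to 2, and showed that the increase can be unbounded if $-\infty$ is allowed. The connections with interval partitions and topology used below come from these papers. The positive results known to us treat particular problems, usually by symbolic perturbation as in [7] and [11].

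On the Helly side, bounded VC-dimension implies a fractional Helly theorem [12]. Pohoata, Yang, and Zhang [15] derive a colorful Helly theorem from a bounded comatching number, and show that the Leray number can exceed that parameter. Neither result bounds collapsibility.

Moving constraints to the threshold of feasibility is an old idea; see [19], [1], and [11, Proposition 3.1]. Those arguments use convexity or a given nested family of sets. Here neither is available.

## 2. LP-Type Problems and Nerves

### 2.1. Basic Definitions and Properties

Write $\operatorname{Fin}(A)$ for the collection of finite subsets of a set $A$. An *LP-type problem* $(A,w)$ is a map $w$ from $\operatorname{Fin}(A)$ to a linearly ordered set, subject to two axioms. A constraint $a$ *violates* $G$ if $w(G\cup\{a\})>w(G)$, and $V(G)$ denotes the set of such constraints.

**Monotonicity.** If $F\subseteq G$, then $w(F)\le w(G)$.

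**Locality.** If $F\subseteq G$ and $w(F)=w(G)$, then $V(F)=V(G)$.

The usual locality axiom asks only for $V(G)\subseteq V(F)$. The other inclusion follows from monotonicity.

A *basis* is a finite set all of whose proper subsets have smaller value. A *basis for $G$* is a basis $B\subseteq G$ with $w(B)=w(G)$. The *dimension* is the largest size of a basis. The problem is *nondegenerate* if distinct bases have distinct values. An LP-type problem $(A,\bar w)$ *refines* $(A,w)$ if $w(F)<w(G)$ implies $\bar w(F)<\bar w(G)$. Given a basis $B$ and a constraint $a$, a *violation test* decides whether $a\in V(B)$, and a *basis change* returns a basis for $B\cup\{a\}$.

Adding the elements of $G$ one at a time and using locality, we get

$$G\cap V(F)=\emptyset\ \Longrightarrow\ w(F\cup G)=w(F).\tag{1}$$

It follows that

$$V(G)=V(F)\iff G\cap V(F)=\emptyset\ \text{ and }\ w(G)=w(F).\tag{2}$$

Indeed, if $V(G)=V(F)$, then (1) applies in both directions. Conversely, the right side gives $w(F)=w(F\cup G)=w(G)$, and locality applies twice.

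A *complex* on $U$ is a possibly empty collection $K\subseteq\operatorname{Fin}(U)$ closed under taking subsets. Its members are *faces*, and the members of $K^c=\operatorname{Fin}(U)\setminus K$ are *nonfaces*. It has Helly number at most $h$ if all minimal nonfaces have at most $h$ elements. For $F\in\operatorname{Fin}(U)$, put

$$K/F=\{G\in\operatorname{Fin}(U):G\cup F\in K\}.$$

The Helly number of $K/F$ is at most that of $K$.

Suppose that each point $x$ of a set $X$ is assigned a set $S(x)$ of constraints, which it *satisfies*. We write

$$X(P)=\{x\in X:P\subseteq S(x)\},\qquad N(X,U)=\{G\in\operatorname{Fin}(U):X(G)\ne\emptyset\}.$$

Thus $N(X,U)$ is a nerve, and $N(X,U)/F=N(X(F),U)$.

### 2.2. Rankings

An *interval* is a collection $[B,C]=\{G\text{ finite}:B\subseteq G\subseteq C\}$, where $B\subseteq C$ and $B$ is finite. Its *width* is $|B|$. A nonempty intersection of finitely many intervals is an interval, of width at most the sum of their widths.

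**Definition 2.1.** A *ranking* of $\mathcal Q\subseteq\operatorname{Fin}(U)$ is a monotone map from $\mathcal Q$ to a linearly ordered set whose nonempty fibers are intervals. It has width at most $D$ if all these intervals do.

**Lemma 2.2.**

(i) *A ranking of $\operatorname{Fin}(U)$ of width at most $D$ is a nondegenerate LP-type problem of dimension at most $D$.*

(ii) *If a complex has a ranking of width at most $D$, then its finite induced subcomplexes are $D$-collapsible.*

*Proof.* (i) Every member of a fiber $[B,C]$ is violated by exactly the elements of $U\setminus C$, which gives locality. The only basis in this fiber is $B$.

(ii) The ranking restricts to a ranking of the finite subcomplex. Let $[B,C]$ be its highest fiber. By monotonicity, every face containing $B$ belongs to this fiber. Deleting the fiber is therefore an elementary $D$-collapse, and we repeat. $\square$

We build rankings as *records*: finite sequences of entries, compared lexicographically. The earlier entries determine whether there is another entry, and by which rule it is computed. If each rule is monotone on the sets having those earlier entries, then the whole record is monotone.

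Fix a linear order on the constraints; in $\mathbb R^q$ we use the lexicographic order. For $E\subseteq U$, let $\operatorname{first}_E(G)$ be the least element of $G\cap E$, or "none" if there is no such element. Give "none" the lowest value, and give earlier elements higher values. Then $\operatorname{first}_E$ is a ranking of $\operatorname{Fin}(U)$ of width at most 1.

A map $\theta:\operatorname{Fin}(U)\to\operatorname{Fin}(U')$ is *additive* if $\theta(G)=\bigcup_{a\in G}\theta(\{a\})$.

**Lemma 2.3.** *If $\theta$ is additive and $\mathcal Q\subseteq\operatorname{Fin}(U')$ has a ranking of width at most $D$, then so does $\theta^{-1}(\mathcal Q)$.*

*Proof.* Record the value of $\theta(G)$, and let $[B,C]$ be its fiber. For each $b\in B$, record the first $a\in G$ with $b\in\theta(\{a\})$. These last entries impose $|B|$ interval conditions of width 1, which imply $B\subseteq\theta(G)$. The remaining condition $\theta(G)\subseteq C$ is an interval condition of width 0. $\square$

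The next lemma selects a canonical minimal nonface. The selection follows the pattern of Seidel's incremental algorithm [17].

**Lemma 2.4.** *Let $K$ have Helly number at most $h$. If every $K/F$ has a ranking of width at most $D$, then $K^c$ has a ranking of width at most $h(D+1)$.*

*Proof.* Write $G_{<b}$ and $G_{\le b}$ for the initial parts of $G$. Given $G\notin K$, start with $F_0=\emptyset$. While $F_{i-1}\in K$, let $b_i$ be the least element of $G$ such that

$$F_{i-1}\cup G_{\le b_i}\notin K,$$

and put $F_i=F_{i-1}\cup\{b_i\}$. Then $F_{i-1}\cup G_{<b_i}\in K$ and $F_i\cup G_{<b_i}\notin K$. Hence $b_1>b_2>\cdots$, and the process ends with a nonface $F_j$. This nonface is minimal, since $F_j\setminus\{b_i\}\subseteq F_{i-1}\cup G_{<b_i}$. Thus $j\le h$.

Record $b_1,\dots,b_j$, giving earlier elements higher values. Each entry is monotone. A set $G$ has this record exactly when

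$$F_j\subseteq G\quad\text{and}\quad G_{<b_i}\in K/F_{i-1}\quad(1\le i\le j).$$

Append the value of each $G_{<b_i}$ in a ranking of $K/F_{i-1}$. The condition that $G_{<b_i}$ lies in a fiber $[B,C]$, if it can be met, says that $G\in[B,C\cup U_{\ge b_i}]$. Every fiber of the full record is therefore an interval of width at most $j+jD$. $\square$

### 2.3. Reduction to Nerves

Let $(A,w)$ have dimension at most $d$, with $A\ne\emptyset$. We use small sets of constraints as points. For

$$\xi=(j,b_1,\dots,b_d)\in\Xi:=\{0,\dots,d\}\times A^d,$$

put $B_\xi=\{b_1,\dots,b_j\}$ and $S(\xi)=A\setminus V(B_\xi)$.

For a finite $B\subseteq A$, define

$$U_B=A\setminus V(B),\qquad X_B=\{\xi\in\Xi:B_\xi\subseteq U_B,\ V(B_\xi)\ne V(B)\},$$

and let $K_B=N(X_B,U_B)$. These objects depend only on $V(B)$.

**Lemma 2.5.** *Each $K_B$ has Helly number at most $d$, and $K_B^c=\{G:V(G)=V(B)\}$. If all the collections $K_B^c$ have rankings of width at most $D$, then $(A,w)$ has a nondegenerate refinement of dimension at most $D$.*

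*Proof.* By (1), every finite $G\subseteq U_B$ has $w(G)\le w(B)$. By (2), equality holds exactly when $V(G)=V(B)$. We claim that

$$K_B=\{G\in\operatorname{Fin}(U_B):w(G)<w(B)\}.$$

If $G$ belongs to the right side, a basis for $G$ gives a point of $X_B(G)$. Conversely, if $\xi\in X_B(G)$, then

$$w(G)\le w(G\cup B_\xi)=w(B_\xi)<w(B).$$

This proves the claim, and with it the description of $K_B^c$. Minimal nonfaces are bases, so they have at most $d$ elements.

For each possible violator set $V$, choose a ranking $c_V$ of $\{G:V(G)=V\}$. Order the violator sets arbitrarily, and put

$$\bar w(G)=\bigl(w(G),\,V(G),\,c_{V(G)}(G)\bigr).\tag{3}$$

The first two entries are those used in [11, Section 2.2]. By locality $\bar w$ is monotone, and its fibers are the fibers of the maps $c_V$. Lemma 2.2(i) finishes the proof. $\square$

**Example 2.6** (compare [13]). Suppose that locality is waived for a smallest value $-\infty$. On $A=\mathbb R\setminus\{0\}$, let $w(G)=0$ if $G$ contains a pair $\{a,-a\}$, and $w(G)=-\infty$ otherwise. This problem is semialgebraic and has dimension 2.

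Restrict a nondegenerate refinement of dimension $D$ to $\{\pm1,\dots,\pm m\}$. Deleting the fibers on which $w=0$, in decreasing order, $D$-collapses a simplex to the boundary of the $m$-dimensional cross-polytope. Such collapses preserve homology in dimensions at least $D$, so $D\ge m$. Thus Theorem 1.1 fails if $-\infty$ is allowed.

## 3. Semialgebraic Problems

We use the following standard facts; see [3] and [6, Chapters 3, 4, and 6]. We put $\dim\emptyset=-\infty$.

**(S1)** A set defined by a first-order formula from semialgebraic sets is semialgebraic. Its complexity is bounded in terms of the formula and the complexities of those sets.

**(S2)** A nonempty semialgebraic set $E$ satisfies $\dim(\operatorname{cl}E\setminus E)<\dim E$. For a coordinate projection of $E$, the set $E_j$ of points with a $j$-dimensional fiber is first-order definable from $E$. The part of $E$ above $E_j$ has dimension $\dim E_j+j$.

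**(S3)** A semialgebraic set has a finite partition into *cells*, each semialgebraically homeomorphic to an open cube, possibly of dimension 0. Their number and complexities are bounded in terms of the complexity of the set. In a semialgebraic family, the cells and homeomorphisms can be chosen to depend semialgebraically on the parameter.

**(S4)** A point can be chosen semialgebraically from each nonempty member of a semialgebraic family. A semialgebraic equivalence relation has a semialgebraic set of representatives.

### 3.1. Adding Limit Points

Fix a relation $R\subseteq\mathbb R^p\times\mathbb R^q$ of complexity at most $s$. It is given by a Boolean formula in the signs of polynomials $f_1(\xi,a),\dots,f_s(\xi,a)$. Since we will impose infinitely many auxiliary constraints, we first enlarge the set of points.

Let $\mathcal P$ be the space of polynomials of degree at most $s$ on $\mathbb R^p$, and let $\nu=\dim\mathcal P$. Let $\Omega\cong\mathbb R^{\nu^2}$ consist of all tuples $x=(\lambda_1,\dots,\lambda_\nu)$ of linear functionals on $\mathcal P$. For $g\in\mathcal P$, let $\sigma_x(g)$ be the sign of the first nonzero number among $\lambda_1(g),\dots,\lambda_\nu(g)$, or 0 if all vanish.

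Define $S(x)$ as the set of $a\in\mathbb R^q$ for which the signs $\sigma_x(f_j(\cdot,a))$ satisfy the formula for $R$. The relation $a\in S(x)$ is semialgebraic, of complexity bounded in terms of $s$. We identify $\xi\in\mathbb R^p$ with the tuple consisting of evaluation at $\xi$ followed by zeros. Then $S(\xi)=\{a:(\xi,a)\in R\}$.

**Lemma 3.1.** *The family $\{S(x):x\in\Omega\}$ is compact in the product topology on $\{0,1\}^{\mathbb R^q}$.*

*Proof.* This rests on the classical lexicographic description of ordered vector spaces [8]. Every function $\sigma=\sigma_x$ has the following properties:

- $\sigma(tg)=\operatorname{sign}(t)\,\sigma(g)$ for all real $t$;
- the set $\{g:\sigma(g)\ge0\}$ is closed under addition.

These properties define a closed subset of $\{-1,0,1\}^{\mathcal P}$. We show that every $\sigma$ in this subset is of the form $\sigma_x$.

This is clear if $\sigma\equiv0$. Otherwise $\{\sigma\ge0\}$ is a convex cone different from the whole space, so it lies in a half-space $\{\lambda_1\ge0\}$ with $\lambda_1\ne0$. Then $\sigma(g)=\operatorname{sign}\lambda_1(g)$ whenever $\lambda_1(g)\ne0$. Continue inductively on $\ker\lambda_1$, extending the resulting functionals to $\mathcal P$.

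Thus the functions $\sigma_x$ form a compact set. Whether $a\in S(x)$ depends on finitely many values of $\sigma_x$, so the family in the lemma is a continuous image of that set. $\square$

Let $X\subseteq\Omega$ and $U\subseteq\mathbb R^q$, and suppose that $K=N(X,U)$ has Helly number at most $h$. Call a possibly infinite set $P\subseteq U$ *consistent* if all its finite subsets are faces. It suffices to check subsets of size at most $h$. Put

$$Y=\{x\in\Omega:S(x)\cap U\text{ is consistent}\}.$$

Then $X\subseteq Y$, and for every $P\subseteq U$,

$$P\text{ is consistent}\iff Y(P)\ne\emptyset.\tag{4}$$

The implication from right to left is immediate. For the other, the sets $S(x)$ with $x\in Y$ form a closed subfamily of the family in Lemma 3.1. If $P$ is consistent, each finite subset of $P$ lies in one of them. By compactness, so does $P$.

### 3.2. Partitioning the Constraints

For $x\in\Omega$ and $a\in\Delta\subseteq\mathbb R^q$, say that $x$ *switches at $a$ in $\Delta$* if every neighborhood of $a$ meets both $\Delta\cap S(x)$ and $\Delta\setminus S(x)$.

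**Lemma 3.2.** *Let $Z\subseteq\Omega$ and $U\subseteq\mathbb R^q$ be semialgebraic, with $Z\ne\emptyset$. There is a finite partition of $U$ into cells such that, for each cell $\Delta$ and each $a\in\Delta$, the set*

$$J(Z,\Delta,a)=\{x\in Z:x\text{ switches at }a\text{ in }\Delta\}$$

*has dimension less than $\dim Z$. The number of cells, their complexities, and the complexities of the sets $J(Z,\Delta,a)$ are bounded in terms of $s$ and the complexities of $Z$ and $U$.*

*Proof.* We use induction on $\dim U$, the case $U=\emptyset$ being trivial. Let

$$E=\{(x,a)\in Z\times U:x\text{ switches at }a\text{ in }U\}.$$

For fixed $x$, each such $a$ belongs to $\operatorname{cl}W\setminus W$, where $W$ is either $U\cap S(x)$ or $U\setminus S(x)$. By (S2), the fibers of $E$ over $Z$ have dimension less than $\dim U$. Hence

$$\dim E<\dim Z+\dim U.$$

Let $U'$ be the set of $a\in U$ over which the fiber of $E$ has dimension $\dim Z$. By (S2) again, $\dim U'<\dim U$.

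Partition $U\setminus U'$ into cells. Switching in one of these cells implies switching in $U$, so they have the required property. Partition $U'$ by induction. There are at most $q+1$ stages, and the bounds follow from (S1)–(S3). $\square$

### 3.3. Constructing the Ranking

**Proposition 3.3.** *Let $U\subseteq\mathbb R^q$ be semialgebraic of complexity at most $s'$, and let $X\subseteq\Omega$ be arbitrary. If $K=N(X,U)$ has Helly number at most $h$, then $K$ and $K^c$ have rankings of width bounded in terms of $h$, $s$, and $s'$.*

*Proof.* We use induction on $h$, for all $s'$ simultaneously. It suffices to treat $K$. Indeed, the result then applies to every $K/F=N(X(F),U)$, and Lemma 2.4 treats $K^c$. For $h=0$, the complex is empty or equals $\operatorname{Fin}(U)$. So let $h\ge1$, and let $Y$ be as in (4).

*The record.* For $G\in K$ we form a record in rounds $i=0,1,\dots$. At the start of round $i$, the record determines a set $P_i\subseteq U$ of auxiliary constraints and a semialgebraic set $Z_i\subseteq\Omega$ such that

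$$\emptyset\ne Y(G\cup P_i)\subseteq Z_i.\tag{5}$$

Initially $P_0=\emptyset$ and $Z_0=\Omega$. Every choice below is made as a function of the record so far, with no other reference to $G$. Put

$$T=[0,1]\cup[2,3]\cup\dots\cup[2h-2,2h-1].$$

Round $i$ has four steps.

(a) Partition $U$ by Lemma 3.2, applied to $Z_i$. Record $\operatorname{first}_\Delta(G)$ for every cell $\Delta$. Let $U_i$ be the union of the cells that meet $G$.

(b) If $U_i\cup P_i$ is consistent, stop.

(c) Otherwise choose $b_1,\dots,b_h\in U_i$, possibly with repetitions, such that $P_i\cup\{b_1,\dots,b_h\}$ is inconsistent. They exist because $P_i$ is consistent and the Helly number is at most $h$. Choose a continuous map $\gamma_i:T\to U_i$ whose $l$th component runs within the cell of $b_l$, from the element recorded for that cell to $b_l$.

(d) Record the set

$$I_i=\{t\in T:G\cup P_i\cup\gamma_i(T_{\le t})\text{ is consistent}\}.$$

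This is an initial segment of $T$. It contains 0, since $\gamma_i(0)\in G$, and it differs from $T$ by (c). Let $t_i=\inf(T\setminus I_i)$, and let $\Delta_i$ be the cell containing $\gamma_i(t_i)$. Put

$$P_{i+1}=P_i\cup\gamma_i(I_i),\qquad Z_{i+1}=J(Z_i,\Delta_i,\gamma_i(t_i)).$$

We order initial segments by reverse inclusion. Every entry is then monotone given the earlier entries, so the record is monotone.

*The number of rounds.* We check that (5) is preserved. Each finite subset of $G\cup P_{i+1}$ lies in $G\cup P_i\cup\gamma_i(T_{\le t})$ for some $t\in I_i$. Hence $G\cup P_{i+1}$ is consistent, and $Y(G\cup P_{i+1})\ne\emptyset$ by (4).

Let $x\in Y(G\cup P_{i+1})$. Then $x\in Z_i$. For each $t\in T\setminus I_i$, the point $x$ fails to satisfy some $\gamma_i(t')$ with $t'\le t$, by (4). Necessarily $t'\notin I_i$, so $t_i\le t'\le t$. Thus every neighborhood of $t_i$ contains a parameter whose constraint $x$ does not satisfy.

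Every such neighborhood also contains a parameter whose constraint $x$ does satisfy. If $t_i$ is the left endpoint of a component of $T$, then $\gamma_i(t_i)\in G$. Otherwise all parameters slightly smaller than $t_i$ belong to $I_i$.

By continuity, $x$ switches at $\gamma_i(t_i)$ in $\Delta_i$. This proves (5) for $i+1$.

The sets $Z_i$ are nonempty and their dimensions strictly decrease. The process therefore stops in some round $r\le\nu^2$. By Lemma 3.2, the numbers and complexities of the cells in all rounds are bounded in terms of $s$ and $s'$.

*The sets with a given record.* Fix a record $\rho$ that occurs, with last round $r$. It determines all the sets and paths above, and $U_r\cup P_r$ is consistent. For $i<r$, define a complex on $U_r$ by

$$L_i=\{G\in\operatorname{Fin}(U_r):G\cup P_i\cup\gamma_i(T_{\le t})\text{ is consistent for some }t\in T\setminus I_i\}.$$

We claim that a set $G\in\operatorname{Fin}(U)$ belongs to $K$ and has record $\rho$ if and only if

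(A) for every cell $\Delta$ of every round, $\operatorname{first}_\Delta(G)$ has the value listed in $\rho$; and

(B) $G\notin L_i$ for every $i<r$.

Necessity is clear. For sufficiency, condition (A) for the last round gives $G\subseteq U_r$. Hence $G\cup P_r$ is consistent. In particular, $G\in K$, and $G\cup P_{i+1}$ is consistent for all $i<r$.

Suppose that the record of $G$ agrees with $\rho$ before step (d) of round $i$. Its segment in that step contains $I_i$, by the consistency of $G\cup P_{i+1}$. It is contained in $I_i$ by (B). So the agreement continues, and the claim follows by induction on $i$.

*The Helly number drops.* By (4), we have $L_i=N(X_i,U_r)$, where

$$X_i=\bigcup_{t\in T\setminus I_i}Y\bigl(P_i\cup\gamma_i(T_{\le t})\bigr).\tag{6}$$

We show that $L_i$ has Helly number at most $h-1$.

Let $G\in\operatorname{Fin}(U_r)$, and suppose that all its subsets of size at most $h-1$ belong to $L_i$. Choose a witnessing parameter for each of these finitely many subsets. The least of these parameters, $t$, works for all of them.

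Consider a set $M\subseteq G\cup P_i\cup\gamma_i(T_{\le t})$ with $|M|\le h$. If $M\subseteq G$, then $M\in K$ because $U_r$ is consistent. Otherwise $|M\cap G|\le h-1$, and $M\in K$ by the choice of $t$. Thus $G\cup P_i\cup\gamma_i(T_{\le t})$ is consistent, and $G\in L_i$.

*Completing the ranking.* By induction, each $L_i^c$ has a ranking $c_i$ of bounded width. Append $c_0(G),\dots,c_{r-1}(G)$ to the record $\rho$. The result is still monotone.

By the description (A), (B), each nonempty fiber of the extended record is an intersection of one fiber of each map $\operatorname{first}_\Delta$ and one fiber of each $c_i$. These are boundedly many intervals of bounded width. Hence the extended record is the required ranking. $\square$

*Proof of Theorem 1.2.* Regard $X$ as a subset of $\Omega$. Apply Proposition 3.3 with $U=A$, and then Lemma 2.2(ii). $\square$

### 3.4. Implementing the Primitives

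**Lemma 3.4.** *In Proposition 3.3, suppose that $X=X_z$ and $U=U_z$ form semialgebraic families. The rankings $c_z$ can be chosen, and their values encoded by real vectors of a fixed length, so that the following holds. For every fixed $m$, the code of $c_z(\{a_1,\dots,a_m\})$ is a semialgebraic function of $(z,a_1,\dots,a_m)$.*

*Proof.* We follow the induction on $h$ and, within it, the rounds. Encode a first element by its coordinates and a bit for "none". Encode $I_i$ by $t_i$ and a bit saying whether $t_i\in I_i$. A partial record is then a vector $\rho$ of bounded length.

Suppose that $P_i$ and $Z_i$ are given by first-order formulas with parameters $(z,\rho)$. These formulas need only be correct for records that occur. The sets in the proof of Lemma 3.2 are then given by such formulas too. By (S3), so are the cells and their homeomorphisms with cubes.

Consistency is a first-order condition: it says that every subset of size at most $h$ is satisfied by a point of $X_z$. Thus the test in (b) is first-order, and the choice of $b_1,\dots,b_h$ in (c) can be made by (S4). For each path, take the preimage of a straight segment in the corresponding cube.

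For $G=\{a_1,\dots,a_m\}$, the entries in (a) and (d) are now first-order definable from $(z,\rho,a_1,\dots,a_m)$. The sets $P_{i+1}$ and $Z_{i+1}$ are definable from $z$ and the longer record.

After the last round, $U_r$ and the sets (6) form semialgebraic families with parameter $(z,\rho)$. The induction hypothesis therefore applies to the rankings $c_i$. Finally, the elements selected in Lemma 2.4 are first-order definable, and the sets $X_z(F)$ with $|F|<h$ form semialgebraic families. This handles $K^c$. None of the choices depends on $m$, and (S1) gives the conclusion. $\square$

*Proof of Theorem 1.1.* We may assume $A\ne\emptyset$. The relation $a\in S(\xi)$ of Section 2.3 is semialgebraic, of complexity bounded in terms of $d$ and $s$. Take it as $R$.

By (S4), choose a semialgebraic set of representatives $z\in\Xi$, one for each violator set. The sets $U_{B_z}$ and $X_{B_z}$ form semialgebraic families, and each $U_{B_z}$ has bounded complexity. By Lemma 2.5 and Proposition 3.3, formula (3) gives a nondegenerate refinement $\bar w$ of dimension at most $D=D(d,s)$. We use the rankings of Lemma 3.4 in this formula.

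For sets $G$ of a fixed size, the representative of $V(G)$ is a semialgebraic function of $G$. Indeed, it is the representative $z$ for which some $B\subseteq G$ has

$$|B|\le d,\qquad G\cap V(B)=\emptyset,\qquad V(B)=V(B_z).$$

By (2), this representative also determines $w(G)$. Hence, by Lemma 3.4, the relation $\bar w(F)=\bar w(G)$ on sets of size at most $D+1$ is semialgebraic. It is decided by the signs of a fixed finite list of polynomials.

A violation test is one such equality test. For a basis change, we test all subsets of $B\cup\{a\}$ and return the smallest one with the same value as $B\cup\{a\}$. $\square$

## 4. Problems of Bounded VC-Dimension

A system of subsets of $H$ has VC-dimension at most $v$ if there is no $(v+1)$-element subset of $H$ on which it induces all subsets. We need three standard facts.

- If $|H|=n$, such a system has at most $(n+1)^v$ members [16].
- Its dual system has VC-dimension less than $2^{v+1}$ [2].
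- In a system of VC-dimension at most $u$ on a finite set $Z$, a subfamily with all pairwise symmetric differences larger than $\delta|Z|$ has $O_u(\delta^{-u})$ members, for $0<\delta\le1$ [9].

**Proposition 4.1.** *Fix $h\ge1$ and $v$. Suppose that $|H|=n$, that $\{S(x)\cap H:x\in X\}$ has VC-dimension at most $v$, and that $K=N(X,H)$ has Helly number at most $h$. Then $K$ and $K^c$ have rankings of width $O((\log\log n)^{h-1})$.*

*Proof.* Let $p_h(n)$ be the least width that suffices for all such complexes $K$ with $|H|\le n$. This class is closed under restricting $H$ and under passing to $K/F$. By Lemma 2.4, width

$$q_h(n)=h(p_h(n)+1)$$

suffices for $K^c$. We have $p_1(n)=0$. Also $p_h(n)\le n$, by taking any linear extension of inclusion. For $h\ge2$ and large $n$ we prove

$$p_h(n)\le p_h(\sqrt n)+r_0\bigl(1+q_{h-1}(n)\bigr),\tag{7}$$

where $r_0$ depends only on $h$ and $v$. Iterating (7) $O(\log\log n)$ times, and using induction on $h$, proves the proposition.

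Write $H=\{a_1,\dots,a_n\}$. After discarding points with repeated sets $S(x)\cap H$, we have $|X|\le(n+1)^v$. Say that a point *distinguishes* two constraints if it satisfies exactly one of them.

There is an $\varepsilon=\varepsilon(h,v)>0$ with the following property, for large $n$. For each nonempty $Z\subseteq X$, the set $H$ can be partitioned into at most $m=n^{1/(3h)}$ classes so that any two constraints in a class are distinguished by at most $n^{-\varepsilon}|Z|$ points of $Z$. To obtain the partition, take a maximal set of constraints pairwise distinguished by more than $\frac12n^{-\varepsilon}|Z|$ points, and assign each constraint to a nearest member. The packing bound for the dual system bounds the number of classes.

*The record.* Let $G\in K$. At the start of round $i$, the record determines an additive map $\psi_i$ and a set $Z_i\subseteq X$ with

$$\emptyset\ne X(\psi_i(G))\subseteq Z_i.\tag{8}$$

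Initially $\psi_0$ is the identity and $Z_0=X$.

Choose the partition for $Z_i$. For $0\le t\le n$, define the additive map

$$\varphi_{i,t}(F)=F\cup\{a_j:j\le t,\text{ and the class of }a_j\text{ meets }F\}.$$

If $\varphi_{i,n}(\psi_i(G))\in K$, record "stop". Otherwise record the least $t=t_i$ for which $\varphi_{i,t}(\psi_i(G))\notin K$. By (8), $t_i\ge1$. This entry is monotone if "stop" is lowest and smaller $t$ is higher.

In the second case, the class of $a_{t_i}$ meets $\psi_i(G)$. Record the first $g\in G$ for which $\psi_i(\{g\})$ meets this class, and let $u_i$ be the least element of that intersection. Put

$$\psi_{i+1}=\varphi_{i,t_i-1}\circ\psi_i,\qquad Z_{i+1}=\{x\in Z_i:u_i\in S(x),\ a_{t_i}\notin S(x)\}.$$

The set $\psi_{i+1}(G)$ is a face containing $\psi_i(G)$, and adding $a_{t_i}$ makes it a nonface. So (8) is preserved. Moreover, $|Z_{i+1}|\le n^{-\varepsilon}|Z_i|$. The process therefore stops in a round $r\le r_0:=\lceil2v/\varepsilon\rceil$.

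*The last round.* Put $\chi=\varphi_{r,n}\circ\psi_r$. Every set $\chi(F)$ is a union of classes of the last partition.

Each minimal collection of classes whose union is a nonface has at most $h$ classes. Choose a minimal nonface inside each such union, and let $H'$ be the union of the chosen nonfaces. For large $n$,

$$|H'|\le h(m+1)^h\le\sqrt n.$$

A union $W$ of classes is a face if and only if $W\cap H'$ is a face.

Apply Lemma 2.3 to the map $F\mapsto\chi(F)\cap H'$ and the restriction of $K$ to $H'$. This gives a ranking of $\{F:\chi(F)\in K\}$ of width at most $p_h(\sqrt n)$. Append its value at $G$ to the record, and let $[B,C]$ be the corresponding fiber.

Since $C$ belongs to this fiber, $U^*=\chi(C)$ is a face. For every $F\subseteq C$ and $i\le r$, we have $F\subseteq\psi_i(F)\subseteq U^*$.

*Completing the ranking.* For $i<r$, put

$$L_i=\{F\subseteq U^*:F\cup\{a_{t_i}\}\in K\}.$$

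Every nonface of $K$ inside $U^*\cup\{a_{t_i}\}$ contains $a_{t_i}$. Hence $L_i$ has Helly number at most $h-1$.

A set $G\subseteq H$ belongs to $K$ and has the given record exactly when the following hold:

- $G\in[B,C]$;
- its first elements in rounds $0,\dots,r-1$ are the recorded ones;
- $\psi_{i+1}(G)\in L_i^c$ for every $i<r$.

Necessity is clear. Conversely, the first condition makes $G$, each $\psi_{i+1}(G)$, and $\chi(G)$ faces. The second gives

$$\varphi_{i,t_i}(\psi_i(G))=\psi_{i+1}(G)\cup\{a_{t_i}\},$$

and this is a nonface by the third. So each round produces the recorded entries.

Pull back a ranking of each $L_i^c$ along $\psi_{i+1}:\operatorname{Fin}(C)\to\operatorname{Fin}(U^*)$, using Lemma 2.3, and append the values. Each nonempty fiber of the extended record is an intersection of intervals of total width at most $p_h(\sqrt n)+r+r\,q_{h-1}(n)$. This proves (7). $\square$

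*Proof of Theorem 1.3.* The sets $S(\xi)$ of Section 2.3 are the complements of the violator sets, so they form a system of VC-dimension at most $v$. Apply Proposition 4.1 with $h=d$ to each $K_B$, and then Lemma 2.5. $\square$

## 5. Discussion

Theorem 1.1 makes results for nondegenerate problems, such as those of [11], applicable to every semialgebraic LP-type problem without $-\infty$, with $D$ in place of $d$. Since our $D$ is large, this does not improve the running times known for linear programming or enclosing circles. It would be useful to know whether a polynomial in $d$ and $s$ suffices.

Theorems 1.1 and 1.2 need their hypotheses on the entire semialgebraic set $A$, because the auxiliary constraints need not belong to the input. They therefore do not cover Helly-type theorems with conditions between the constraints, such as pairwise disjointness. For finite families of bounded Helly number and bounded description complexity, Proposition 4.1 still bounds collapsibility by a power of $\log\log n$. We do not know whether a constant suffices there, nor whether the bound of Theorem 1.3 is best possible.
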